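# A (17/14 + ε)-Approximation Algorithm for the Maximum Leaf Spanning Tree Problem on Acyclic Digraphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The problem Maximum Leaf Spanning Tree (MLST) asks for a directed spanning tree of a rooted digraph with as many leaves as possible. For acyclic digraphs, Schwartges, Spoerhase and Wolff gave a 2-approximation algorithm, and later work lowered the ratio to $4/3$. An algorithm for complementary set cover by Athanassopoulos et al. yields the ratio $240/193\approx1.2435$.

For every fixed $\varepsilon>0$, we give a deterministic polynomial-time algorithm for acyclic digraphs with ratio $17/14+\varepsilon$, where $17/14\approx1.2143$. The same ratio holds for the unweighted versions of complementary set cover, spanning star forest and color saving.

## 1 Introduction

When a message is broadcast along a spanning tree of a network, the internal nodes must forward it, whereas the leaves only listen. Keeping the number of forwarding nodes small leads to MAXIMUM LEAF SPANNING TREE (MLST). The input is a digraph $G$ with a root $r$ from which all nodes are reachable. We seek a spanning tree, directed away from $r$, with the largest number of leaves. This paper deals with acyclic digraphs.

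**Previous results and related work.** Daligault and Thomassé [3] gave a constant-factor approximation for general digraphs. For acyclic digraphs, Schwartges, Spoerhase and Wolff [12] obtained ratio 2 in linear time and showed that the problem is MaxSNP-hard. Fernandes and Lintzmayer improved the ratio to $3/2$ [5] and then to $7/5$ [6], and Neuwohner [11] reached $4/3$. The last two results rest on a packing problem for set systems that are closed under taking subsets.

This packing problem has also been studied as *complementary set cover*, where one maximizes the number of elements minus the number of sets in a cover. For the special case of color saving, Duh and Fürer [4] obtained the ratio $360/289\approx1.2457$, and the ratio $6/5$ if no set has more than three elements. Athanassopoulos, Caragiannis, Kaklamanis and Kyropoulou [1] proved the ratio $240/193\approx1.2435$ for complementary set cover. Their guarantee carries over to acyclic MLST (see Lemma 1). We therefore regard $240/193$, rather than $4/3$, as the bound to beat.

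**Our contribution.** We give a $(17/14+\varepsilon)$-approximation algorithm for MLST on acyclic digraphs. This closes about two thirds of the gap between $240/193$ and the ratio $6/5$ that Duh and Fürer obtain for sets of size at most three. The running time is polynomial for fixed $\varepsilon$, but its exponent is very large. Unlike the linear-time algorithm of [12], our algorithm is of theoretical interest only.

The algorithm extends the semi-local optimization of Duh and Fürer. The algorithms in [1,4,7,10] treat different set sizes in separate phases. We optimize sets of size four and five together, and we value a set of size five at slightly less than five sets of size four. Guiding a local search by weights other than the true objective is a known idea; see Berman [2] for packing and Gupta, Lee and Li [8] for covering.

The analysis has two main steps. First, we move a local optimum towards an optimum solution without changing its weight, and we show that enough of its local optimality survives. Second, we count how many elements of each set of size five could be put to better use elsewhere.

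Throughout, $G=(V,E)$ is an acyclic digraph with root $r$ and $n\ge2$ nodes. We write $L(T)$ for the leaf set of a spanning tree $T$ and OPT for the maximum of $|L(T)|$. We fix $0<\varepsilon\le1$.

## 2 From Trees to Partitions

A set system $(U,\mathcal F)$ is *hereditary* if $\mathcal F$ contains all one-element subsets of $U$ and is closed under taking subsets. A *partition* always means a partition into nonempty members of $\mathcal F$, called its *parts*. Parts of size one, two and three are *singletons*, *pairs* and *triples*. The *saving* of a partition $\mathcal A$ of $U$ is
$$\operatorname{sav}(\mathcal A)=|U|-|\mathcal A|=\sum_{A\in\mathcal A}(|A|-1).$$
We denote the largest saving of a partition of $U$ by $\operatorname{sav}^*(U)$.

With $G$ we associate the system in which $U=V\setminus\{r\}$ and $\mathcal F$ consists of all subsets of out-neighborhoods. The next two lemmas are standard (compare [1,6,11]).

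**Lemma 1.** *Every partition $\mathcal A$ of $U$ yields a spanning tree with at least $\operatorname{sav}(\mathcal A)+1$ leaves. Moreover, $\mathrm{OPT}=\operatorname{sav}^*(U)+1$.*

*Proof.* For each part, choose a common in-neighbor and make it the parent of all nodes in that part. Every node except $r$ gets one parent. Since $G$ is acyclic, we obtain a spanning tree, and it has at most $|\mathcal A|$ internal nodes. Conversely, the nonempty sets of children in a spanning tree $T$ form a partition with $n-|L(T)|$ parts. □

**Lemma 2.** *If $U'$ arises from $U$ by removing $g$ disjoint sets of size six, then $\operatorname{sav}^*(U)\le\operatorname{sav}^*(U')+6g$.*

*Proof.* Deleting one element from a partition lowers its saving by at most one. □

If the removed sets belong to $\mathcal F$, they save $5g$. Since $6/5<17/14$, we can afford to choose such sets greedily. It remains to treat systems whose sets have at most five elements.

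## 3 Exchange Algorithm

We first recall the method on which our algorithm is built.

### 3.1 Semi-Local Optimization

Once the parts of size at least three are fixed, a maximum matching covers the other elements with as few singletons as possible. Duh and Fürer [4] therefore exchange a bounded number of triples at a time and recompute all pairs after each exchange. In their restricted phases, they accept a larger set only if it forces no additional singleton. Levin [10] and Fürer and Yu [7] apply local search to larger sets as well.

The restriction on singletons makes such algorithms hard to analyze. Inserting a set can break a pair. The element left behind needs a new partner, which can break another pair, and so on. Such a chain may end by damaging a large set, or it may block the exchange altogether.

### 3.2 Exchange Algorithm for Acyclic Digraphs

Let $\rho=4.9$. The *weight* of a set $A$ with at most five elements is
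$$w(A)=\begin{cases}0&\text{if }|A|\le3,\\ 1&\text{if }|A|=4,\\ \rho&\text{if }|A|=5.\end{cases}$$
The weight of a partition is the total weight of its parts. If $\mathcal A$ has $a_j$ parts of size $j$, its *score* is $(-a_1,\,w(\mathcal A),\,a_3)$. Scores are compared lexicographically.

The *core* of a partition is its family of parts of size at least three. To *complete* a family of disjoint sets means to cover the remaining elements by a maximum matching of pairs from $\mathcal F$ and by singletons. We put
$$J=\lceil1/\varepsilon\rceil\qquad\text{and}\qquad t=270^{J+2}.$$

**Algorithm 1.** MaxLeafExchange($G$)

```
Input: acyclic digraph G with root r
Output: spanning tree T
(U, F) ← the hereditary system associated with G
B ← a maximal family of disjoint sets of size six in F
A ← exchange(the elements of U not covered by B)
return the tree that Lemma 1 builds from A ∪ B
```

**Procedure** exchange($U'$)

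```
A ← the partition of U' into singletons
while some family C of disjoint members of F, each a subset of U' of size
      at least three, has |C △ core(A)| ≤ t and a completion of higher
      score than A do
    A ← the completion of C
return A
```

A partition is *locally optimal* if no partition of higher score has a core whose symmetric difference with its own core has size at most $t$.

**Lemma 3.** *Algorithm 1 runs in $n^{O(t)}$ time, and procedure* exchange *returns a locally optimal partition.*

*Proof.* By the maximality of the greedy family, every member of $\mathcal F$ inside $U'$ has at most five elements. Hence each iteration examines $n^{O(t)}$ families. There are $O(n^3)$ possible scores, which bounds the number of iterations. Among all partitions with a given core, the completion has the highest score. □

### 3.3 Performance Guarantee

Until Theorem 1, we write $U$ for the ground set given to procedure exchange. Let $\mathcal A$ be a locally optimal partition of $U$ with $a_j$ parts of size $j$. Let $\mathcal O$ be any other partition of $U$. We call the parts of $\mathcal O$ *blocks* and put $b=|\mathcal O|$.

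All exchanges in the analysis move elements from their part in $\mathcal A$ to their block. For $Y\subseteq U$, let $\mathcal A_Y$ be the partition formed by the nonempty sets among
$$A\setminus Y\quad(A\in\mathcal A)\qquad\text{and}\qquad O\cap Y\quad(O\in\mathcal O).$$
The parts $A\setminus Y$ are the *remnants* of $Y$. A remnant is *big* if it has at least four elements.

Let $H_Y$ be the multigraph whose nodes are the blocks and whose edges are the remnant pairs of $Y$. Each pair joins the blocks of its two elements. Loops and parallel edges count as cycles. The *elements of a component* are the elements of its blocks. To *add* a path or another subgraph to a set means to add both elements of each of its edges.

#### Singletons and pairs

The first lemma follows the analysis of Duh and Fürer [4].

**Lemma 4.** *No component of $H_\emptyset$ has more edges than nodes. A component that contains a singleton of $\mathcal A$ is a tree, and all its other elements lie in pairs of $\mathcal A$.*

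*Proof.* Suppose that a component has more edges than nodes. Take a spanning tree and two further edges, and repeatedly delete nodes of degree one. In the resulting graph all degrees are two, except for two nodes of degree three or one node of degree four. Let $Y$ be the union of its edges. Then $\mathcal A_Y$ has the same singletons as $\mathcal A$, and its core gains two triples or one set of size four. This contradicts local optimality.

Now let $\{x\}$ be a singleton of $\mathcal A$. If its component has another element $y$ that lies in no pair of $\mathcal A$, let $Y$ consist of $x$, $y$ and a path between their blocks. If the component has a cycle, let $Y$ consist of $x$, the cycle and a shortest path from the block of $x$ to the cycle. In either case $\mathcal A_Y$ has fewer singletons than $\mathcal A$, and the cores differ in at most two sets. This is again a contradiction. □

A component with a singleton thus consists of equally many parts of $\mathcal A$ and blocks, so it contributes equally to $\operatorname{sav}(\mathcal A)$ and $\operatorname{sav}(\mathcal O)$. We delete all such components, which preserves local optimality. From now on, $\mathcal A$ has no singletons. With $N=|U|$, we have
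$$a_2\le b\qquad\text{and}\qquad N\le2\operatorname{sav}(\mathcal A).\tag{1}$$
We call $Y\subseteq U$ *valid* if $\mathcal A_Y$ has no singletons. In particular, the empty set is valid.

#### Repairing exchanges

A *step* adds one new element $y$ to a set $S$. The step is *silent* if, beforehand, the remnant containing $y$ has at most two elements and the block of $y$ has at most one element in $S$. Otherwise it is *loud*. A silent step leaves the core of $\mathcal A_S$ unchanged. A loud step changes it by a symmetric difference of at most four sets.

**Lemma 5.** *Let $S\subseteq Z$, where $Z$ is valid and $\mathcal A_S$ has $\sigma$ singletons. Then $S$ can be extended to a valid set $W\subseteq Z$ by steps of which at most $\sigma$ are loud.*

*Proof.* As long as the current set $S$ is not valid, pick a singleton of $\mathcal A_S$. If it is a remnant $\{y\}$, then $y\in Z$ because $Z$ is valid, and we add $y$. If it is a set $O\cap S$, then $O\cap Z$ has a further element $y$, which we add.

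Let $i$ be the size of the remnant of $y$ before the step, and let $j$ be the number of elements of its block in $S$. We have $i=1$ or $j=1$. If $(i,j)$ is $(1,0)$ or $(2,1)$, the step is silent and preserves the number of singletons. In every other case that number drops. The process ends since $S$ grows. □

A valid set $Y$ is *$k$-stable* if $w(\mathcal A_Z)\le w(\mathcal A_Y)$ for every valid $Z\supseteq Y$ that meets at most $k$ big remnants of $Y$. For $Z\supseteq Y$, we will use the identity
$$w(\mathcal A_Z)-w(\mathcal A_Y)=\sum_{O\in\mathcal O}\bigl(w(O\cap Z)-w(O\cap Y)\bigr)-\sum_R\bigl(w(R)-w(R\setminus Z)\bigr),\tag{2}$$
where $R$ ranges over the big remnants of $Y$. Each term of the first sum is zero or at least one.

**Lemma 6.** *Let $k\ge1$, and let $Y$ be valid but not $k$-stable. Then $Y$ can be extended, with at most $90k$ loud steps, to a valid set $W$ with $w(\mathcal A_W)>w(\mathcal A_Y)$.*

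*Proof.* Let $Z$ violate the stability of $Y$. The second sum in (2) is less than $5k$. Select all blocks with a positive term in the first sum, or $5k$ of them if there are more. Let $S$ consist of $Y$ and all elements of $Z$ that lie in a selected block or in a big remnant of $Y$.

By (2), every $W$ with $S\subseteq W\subseteq Z$ satisfies $w(\mathcal A_W)>w(\mathcal A_Y)$. We have $|S\setminus Y|\le30k$, so $\mathcal A_S$ has at most $60k$ singletons. Add the elements of $S\setminus Y$ to $Y$ and then apply Lemma 5. □

Lemma 6 and local optimality show that the empty set is $k$-stable whenever $360k\le t$. In particular, it is $(60\cdot270^J)$-stable.

#### Moving towards the blocks

Next, we describe valid sets that cannot be enlarged. The resulting structure is a variant of the blocking forest of Fürer and Yu [7].

**Lemma 7.** *Let $Y$ be valid, and let $X$ arise from $U$ by removing some big remnants of $Y$. Assume that $Y$ is inclusion-maximal among the valid subsets of $X$. Call an element of $X$ a* terminal *if it lies in no remnant pair.*

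*Then every component of $H_Y$ is a tree, and its terminals lie in a single part of $\mathcal A_Y$. If it has at least three terminals, then they form a set $O\cap Y$ for a block $O$.*

*Proof.* Adding a cycle to $Y$ gives a larger valid subset of $X$, so there is no cycle.

Each terminal lies in $Y$ or in a remnant of size at least three. If a component had two terminals in different parts of $\mathcal A_Y$, adding both and the path between their blocks would give a larger valid subset of $X$.

Finally, suppose that a component has three terminals in a remnant $R$. If $|R|\ge4$, add two of them and the path between their blocks. If $|R|=3$, add all three and the smallest subtree that contains their blocks. Both cases contradict maximality. □

Note that a component with $\nu$ blocks and $\alpha$ terminals contains exactly $2\nu-2+\alpha$ elements of $X$.

A valid set $Y$ is *saturated* if every valid proper superset meets a big remnant of $Y$. Lemma 7 then applies with $X$ obtained by removing all big remnants. In this situation, we call a component *heavy* if it has exactly three terminals. The block that contains them is its *center*; its other blocks are disjoint from $Y$. A heavy component is *open* if it contains an element of a remnant of size four, and *closed* otherwise.

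An open component allows us to trade one set of size four for another. We make these trades in rounds, in the spirit of the analysis of Hurkens and Schrijver [9]. The trades occur only in the proof.

**Lemma 8.** *There is a saturated, 60-stable set $Y$ with at most $\varepsilon N$ open components such that $Y$ meets no part of $\mathcal A$ of size five, and $\mathcal A_Y$ has exactly $a_4$ parts of size four and $a_5$ parts of size five.*

*Proof.* We use two operations.

*Saturating.* Let $Y$ be $k$-stable, and let $Z$ be a maximal valid superset that meets no big remnant of $Y$. Then $Z$ is saturated and has the same big remnants as $Y$. By stability, every term in (2) is zero. Hence $\mathcal A_Z$ and $\mathcal A_Y$ have the same parts of size at least four, and $Z$ is $k$-stable, too.

*Trading.* Let $Y$ be saturated and $270k$-stable, where $k\ge1$. In each open component $K$, choose an element $e_K$ of a remnant $R_K$ of size four. Let $P_K$ consist of $e_K$ and the path from the center of $K$ to the block of $e_K$. After adding $P_K$ to $Y$, the center has four elements in the set, and each other block of the path has two.

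The remnants $R_K$ are distinct. Indeed, if $R_K=R_{K'}$ for $K\ne K'$, then $Y\cup P_K\cup P_{K'}$ is valid. It creates two parts of size four and destroys only one, contrary to stability. Therefore $Y'=Y\cup\bigcup_KP_K$ is valid, and the numbers of parts of size four and five are unchanged.

We claim that $Y'$ is $k$-stable. Otherwise, let $W\supseteq Y'$ be given by Lemma 6. Every step into a block that meets $Y'$ is loud. So is the first step out of any remnant of $Y'$ of size at least three. Thus $W\setminus Y'$ meets at most $90k$ such blocks and at most $90k$ such remnants.

Call $K$ *involved* if $W\setminus Y'$ meets a block of its path or the triple $R_K\setminus\{e_K\}$. At most $180k$ components are involved. For every other open component $K$, remove $P_K$ from $W$. This returns the blocks and pairs of its path, as well as $R_K$, to their state in $\mathcal A_Y$. It creates no singleton and does not change the weight.

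We obtain a valid set $W'\supseteq Y$ with $w(\mathcal A_{W'})>w(\mathcal A_Y)$ that meets at most $90k+180k$ big remnants of $Y$. This contradiction proves the claim.

Now saturate the empty set. As long as there are more than $\varepsilon N$ open components, trade and saturate again. Each round adds more than $\varepsilon N$ elements, so there are fewer than $J$ rounds. Since the empty set is $(60\cdot270^J)$-stable, the final set is 60-stable. □

For the rest of the analysis, we fix this set $Y$. Remnants, components and terminals refer to $Y$ unless stated otherwise. An element is *small*, *medium* or *large* if its part in $\mathcal A_Y$ has size at most three, four or five, respectively. There are $2a_2+3a_3$ small elements and $4a_4$ medium elements. The large elements are those in the parts of $\mathcal A$ of size five, which we call *5-sets*.

#### Exchanges with 5-sets

Fix a maximal valid superset $Y^+$ of $Y$ that contains no large element. It will supply the elements for repairs.

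On a closed component, $Y^+$ agrees with $Y$. To see this, note that all its non-large elements outside $Y$ lie in its edges, and that $Y^+$ contains each edge entirely or not at all. If $Y^+$ contained some of these edges, they would form a forest with a leaf other than the center. That leaf would have exactly one element in $Y^+$, which is impossible. It follows that every closed component is also a component of $H_{Y^+}$.

We call $S\supseteq Y$ *admissible* if $S\cup Y^+$ is valid and no block has exactly one element in $S$. Let $m(S)$ be the number of 5-sets that meet $S$, and let
$$\operatorname{gain}(S)=\sum_{O\in\mathcal O}\bigl(w(O\cap S)-w(O\cap Y)\bigr).$$
We declare *free* both elements of each remnant pair contained in $S$. We also declare free one arbitrarily chosen element of $S$ in each remnant triple that meets $S$. Let $\operatorname{cost}(S)$ be the number of elements of $S\setminus Y$ that are neither large nor free.

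**Lemma 9.** *If $S$ is admissible and $m(S)+\operatorname{cost}(S)\le60$, then $\operatorname{gain}(S)-\operatorname{cost}(S)\le\rho\,m(S)$.*

*Proof.* Let $q$ be the number of remnants of size four that meet $S$, and let $\sigma$ be the number of singletons of $\mathcal A_S$. By admissibility, each singleton is what is left of a remnant of size at most four.

A remnant of size four with $i\ge1$ elements in $S$ contributes two to $q+\sigma$ if $i=3$, and one otherwise. A triple contributes one if exactly two of its elements are in $S$, and a pair contributes one if exactly one is. There are no other contributions. Hence $q+\sigma\le\operatorname{cost}(S)$.

Apply Lemma 5 with $Z=S\cup Y^+$. The resulting valid set $W$ meets $m(S)$ of the 5-sets and at most $q+\sigma$ remnants of size four. Stability and (2) give
$$0\ge w(\mathcal A_W)-w(\mathcal A_Y)\ge\operatorname{gain}(S)-\rho\,m(S)-\operatorname{cost}(S).\qquad\square$$

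Let $p(O)$ be the number of non-large elements of a block $O$. If $|O|=5$ and $O\subseteq S$, then the contribution of $O$ to $\operatorname{gain}(S)-\operatorname{cost}(S)$ is at least
$$\begin{cases}\rho-p(O)+1&\text{if $O$ meets $Y$ or contains a free element,}\\ \rho-p(O)&\text{otherwise.}\end{cases}\tag{3}$$
Here we use that $w(O\cap Y)\le|O\cap Y|-1$ whenever $O$ meets $Y$.

We now single out large elements whose insertion into their block is profitable. We call them *keys*. Each key $e$ comes with a set $P(e)$ that is inserted along with it.

*Keys of the first kind.* Consider a closed component with center $O$, and consider each of the at most two elements $x\in O\setminus Y$.

- If $x$ is large, it is a key.
- Otherwise $x$ lies in an edge of the component. Choose a leaf of the tree that this edge separates from $O$. If the leaf contains large elements, one of them becomes a key.

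For such a key $e$, let $P(e)$ consist of $e$ and the path from $O$ to the block of $e$. Adding $P(e)$ to $Y$ adds one element of the center, so it gains 1. Adding the sets of two keys of the same component gains $\rho\ge2$. If the component is a single block and has two keys, we call them *twins*.

*Keys of the second kind.* A block is *ripe* if it has at least four elements in $Y^+$ and any remaining element is large. No ripe block lies in a closed component. A ripe block is *critical* if

- it has five elements in $Y^+$, or
- it has a large element, and the other four elements of that element's 5-set are keys of the first kind.

If a ripe block $O$ is not critical and has a large element $e$, then $e$ is a key of the second kind, and $P(e)=O$.

**Lemma 10.** *Let $Q$ be a set of at most twelve keys, consisting of $j$ pairs of twins, $h$ further keys of the first kind and $f$ keys of the second kind. Assume that $Q$ meets $m$ of the 5-sets and none of them in exactly four elements. Then*
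$$\rho j+h+0.9f\le\rho m.$$

*Proof.* Let $S=Y\cup\bigcup_{e\in Q}P(e)$. Every block that meets some $P(e)$ has at least two elements in $S$. The set $S\setminus Y^+$ consists of $Q$ and entire remnant pairs, and no 5-set is reduced to a singleton. Thus $S$ is admissible, and $m(S)+\operatorname{cost}(S)\le12+4f\le60$.

The keys of the first kind gain at least $\rho j+h$ at no cost. By (3), each key of the second kind contributes at least $\rho-4=0.9$. Now apply Lemma 9. □

A critical block just fails to give an improvement. The next lemma shows that such blocks occur only in components with few small elements.

**Lemma 11.** *A component contains at most one critical block. If it contains one, then it has at most one small terminal.*

*Proof.* For a critical block $O$ without a large element, let $M(O)=O$. For any other critical block, let $M(O)$ be the union of $O$ and the sets $P(e)$ of the four keys in the definition.

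Consider the contribution of $M(O)$ to $\operatorname{gain}-\operatorname{cost}-\rho m$. By (3), it is at least $\rho-5=-0.1$ in the first case and at least $(\rho-4)+4-\rho=0$ in the second. It is therefore at least $0.9$ if $O$ meets $Y$ or contains a free element.

Suppose that two critical blocks $O$ and $O'$ lie in one component. Let $S$ consist of $Y$, $M(O)$, $M(O')$ and the path between $O$ and $O'$. No block has exactly one element in $S$, and $S\setminus Y^+$ consists of entire 5-sets and entire remnant pairs. So $S$ is admissible, with $m(S)\le2$ and $\operatorname{cost}(S)\le10$. If both blocks have a large element, their 5-sets are distinct, so no key is counted twice. The path provides a free element in each of $O$ and $O'$. This contradicts Lemma 9.

Now suppose that the component of a critical block $O$ has two small terminals $x$ and $x'$. We claim that one of them lies in $Y^+$. Otherwise, by Lemma 7, they belong to a remnant triple $\{x,x',x''\}$. If $x''\in Y^+$, add $x$, $x'$ and the path between their blocks to $Y^+$. If $x''\notin Y^+$, add $x$ and the path from its block to $O$. In both cases the result is valid, contrary to the maximality of $Y^+$.

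So assume that $x\in Y^+$. Let $S$ consist of $Y$, $M(O)$, $x$ and the path from $O$ to the block of $x$. As before, $S$ is admissible. Either $x\in Y$, or we may choose $x$ as the free element of its triple. Hence nothing outside $O$ incurs a cost. Moreover, $O$ contains $x$ or an element of an edge of the path, so it meets $Y$ or contains a free element. This again contradicts Lemma 9. □

#### Counting

We give each large element $e$ the *credit*
$$c(e)=\begin{cases}4&\text{if $e$ is a twin,}\\ 8&\text{if $e$ is any other key of the first kind,}\\ 12&\text{if $e$ is a key of the second kind,}\\ 21&\text{if $e$ is not a key.}\end{cases}$$
Let $C$ be the total credit. We bound $C$ from above by summing over the blocks, and from below by summing over the 5-sets.

**Lemma 12.** *We have $64(2a_2+3a_3)+120a_4+C\le200b+34\varepsilon N$.*

*Proof.* Give each small element a load of 64, each medium element a load of 30, and each large element a load equal to its credit. The left-hand side is the total load.

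Let $s(O)$ be the number of small elements of a block $O$. Define its *discount* by
$$z(O)=21\bigl(5-p(O)\bigr)-\sum_{e\in O\text{ large}}c(e)\ \ge\ 0.$$
The load of $O$ equals 200 plus its *excess*
$$34\bigl(s(O)-2\bigr)+9\bigl(p(O)-3\bigr)-z(O).$$
We must show that the total excess is at most $34\varepsilon N$.

First consider a closed component with $\nu$ blocks. It has $2\nu+1$ small elements and no medium element. Its excess is therefore $34-9(\nu-1)$ minus its total discount.

If $\nu=1$, the credits sum to at most 8, so the discount is at least 34. Let $\nu\ge2$. Each element of the center outside $Y$ gives rise to its own key, with discount 13, or to its own leaf without large elements, with discount 84. If there is only one such element, the center has size four, which gives a further discount of 21. The total discount is thus at least $26>34-9$. Hence no closed component has positive excess.

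Let $\mathcal O'$ be the set of blocks outside the closed components, and let $\kappa$ be the number of critical blocks. In a component of $H_Y$, the sum of $s(O)-2$ is the number of small terminals minus two. This equals 1 for an open component. It is at most 0 for a component that is not heavy, by Lemma 7. It is at most $-1$ for a component with a critical block, by Lemma 11. Distinct critical blocks lie in distinct components, so
$$\sum_{O\in\mathcal O'}34\bigl(s(O)-2\bigr)\le34\varepsilon N-34\kappa.\tag{4}$$

The set $\mathcal O'$ is also a union of components of $H_{Y^+}$. Apply Lemma 7 to $Y^+$, with $X$ the set of non-large elements. In a component of $H_{Y^+}$ with $\nu$ blocks and $\alpha$ terminals, the sum of $p(O)-3$ is $\alpha-2-\nu$.

If this sum is positive, then $\alpha\ge4$, and the terminals form a set $O\cap Y^+$. Moreover, $\nu=1$. For $\alpha=4$ this follows from positivity, and for $\alpha=5$ the block $O$ has no incident edge. Thus $O$ is ripe. If it is not critical, then $p(O)=4$ and $z(O)\ge9$. If it is critical, then $9(p(O)-3)\le18$. Consequently,
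$$\sum_{O\in\mathcal O'}\Bigl(9\bigl(p(O)-3\bigr)-z(O)\Bigr)\le18\kappa.\tag{5}$$
Adding (4) and (5) completes the proof. □

**Lemma 13.** *We have $C\ge48a_5$.*

*Proof.* Let $\Gamma$ be the multigraph whose nodes are the 5-sets and whose edges are the pairs of twins. Suppose that the 5-set $A$ contains $d(A)$ keys, of which $f(A)$ are of the second kind. Put
$$\beta(A)=57-13d(A)+4f(A).$$
The credit of $A$ is $48+\beta(A)$ minus 4 for each twin in $A$. It therefore suffices to show that $\sum_A\beta(A)\ge8|E(\Gamma)|$.

A node with $d(A)\le2$ has $\beta(A)\ge31$ and at most two incident edges. It can pay for these edges, so we delete all such nodes. In the remaining graph $\Gamma'$, every node contains at least three keys. Lemma 10 yields three facts about $\Gamma'$.

1. *Every component has at most three nodes.* Otherwise, take a subtree with four nodes. Choose its three pairs of twins and six further keys so that each node has exactly three chosen keys. Lemma 10 gives $3\rho+5.4\le4\rho$, which is false.

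2. *There is no cycle.* A cycle has $m\le3$ nodes. Its $m$ pairs of twins and one further key from one of its nodes would give $\rho m+0.9\le\rho m$.

3. *A node with five keys has no neighbor.* Otherwise, choose its five keys and three keys of a neighbor so that a pair of twins is included. This gives $\rho+5.4\le2\rho$, which is false.

Thus every component of $\Gamma'$ is a path with $m\le3$ nodes. We check that its values $\beta(A)$ sum to at least $8(m-1)$.

Let $m=1$. A negative value requires $d(A)=5$ and $f(A)\le1$. If $f(A)=0$, Lemma 10 applied to all five keys gives $5\le\rho$, which is false. If $f(A)=1$, the block of the key of the second kind is critical, contrary to the definition of such keys.

Let $m\ge2$. By the third fact, every node has $\beta(A)\ge5+4f(A)$. This settles the case $m=2$. For $m=3$, choose the two pairs of twins and five further keys so that each node has exactly three chosen keys. If all of them were of the first kind, Lemma 10 would give $2\rho+5\le3\rho$, which is false. So some node has $f(A)\ge1$, and the sum is at least $19\ge16$. □

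We can now prove the main result.

**Theorem 1.** *For every fixed $0<\varepsilon\le1$, Algorithm 1 is a $(17/14+\varepsilon)$-approximation algorithm for MLST on acyclic digraphs. It is deterministic and runs in $n^{2^{O(1/\varepsilon)}}$ time.*

*Proof.* The running time follows from Lemma 3. Combine Lemmas 12 and 13, and add the inequality $136a_2\le136b$ from (1). This gives
$$264a_2+192a_3+120a_4+48a_5\le336b+34\varepsilon N.$$
The left-hand side equals $24\sum_j(17-3j)a_j=24(17|\mathcal A|-3N)$. Hence
$$17|\mathcal A|-3N\le14b+\tfrac32\varepsilon N.$$
Rearranging and using $N\le2\operatorname{sav}(\mathcal A)$, we obtain
$$14\operatorname{sav}(\mathcal O)\le(17+3\varepsilon)\operatorname{sav}(\mathcal A).$$
This remains true when we restore the components deleted after Lemma 4, since they add the same nonnegative amount to both savings.

Let $\gamma=17/14+\varepsilon$, and let $g$ be the number of sets chosen greedily. Take $\mathcal O$ to be an optimum partition of the remaining elements. By Lemmas 1 and 2, the output tree $T$ satisfies
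$$\mathrm{OPT}\le1+6g+\operatorname{sav}(\mathcal O)\le\gamma\bigl(1+5g+\operatorname{sav}(\mathcal A)\bigr)\le\gamma\,|L(T)|.\qquad\square$$

## 4 Star Forests and Color Saving

The digraph entered the analysis only through Lemma 1. The algorithm therefore approximates the maximum saving within $17/14+\varepsilon$ in every hereditary system in which membership of sets of size at most six can be tested in polynomial time.

**Theorem 2.** *For every fixed $\varepsilon>0$, the unweighted versions of complementary set cover, color saving and spanning star forest have deterministic polynomial-time $(17/14+\varepsilon)$-approximation algorithms.*

*Proof.* For complementary set cover, take all subsets of the given sets. Color saving asks for a proper coloring that maximizes the number of nodes minus the number of colors; here we take the independent sets.

For spanning star forest, the goal is to maximize the number of edges. We take all subsets of closed neighborhoods. The stars of any spanning star forest form a partition whose saving is the number of edges. Conversely, consider a partition of the $n$ nodes into $k$ parts. It yields a dominating set of size at most $k$. Attaching each other node to a neighbor in this set gives a spanning star forest with at least $n-k$ edges. □

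## 5 Concluding Remarks

We have shown that MLST on acyclic digraphs can be approximated within $17/14+\varepsilon$ in polynomial time for every fixed $\varepsilon>0$. The gain comes from exchanging sets of size four and five against each other under suitable weights.

We do not know whether our analysis is tight. A natural next target is the ratio $6/5$, which semi-local optimization achieves when all sets have at most three elements [4]. It would also be interesting to obtain our ratio with small exchanges, and thus with a running time closer to that of the linear-time algorithm in [12].
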